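# Affine estimators can be harder to aggregate than deterministic vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine estimators computed from the aggregation sample can be aggregated at the same minimax rate as deterministic vectors in the model-selection regime (Bellec, 2018) and the convex regime (Peng, 2026). We show that this equivalence fails under other weight constraints, and we determine how badly it can fail. We work in Gaussian fixed-design regression with known variance, a bounded mean, and $M$ candidates with bounded operator norms and intercepts. Rates refer to excess risk, up to an additive $1/n$.

Suppose that $\log M\asymp n$ and that convex weights are shrunk toward equal weights, leaving a fraction $t$ of the mass free. The minimax rate is then $t^{4/3}$ for deterministic vectors and $t$ for affine estimators. This example is extremal: for every closed subset of the simplex, the affine rate is at most a constant times the deterministic rate to the power $3/4$. The largest ratio of the two rates is $O(\log n)$ when $\log M\le\sqrt n$, and has exact order $n^{-1/4}\sqrt{\log M}$ when $\sqrt n\log^2n\le\log M\le n$. We also identify the affine rate for every closed subset of the simplex, and show that Mallows' $C_p$ attains it when the subset is convex.

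## 1 Introduction

When several fitted procedures are combined, the same data often serve both to fit the candidates and to choose their weights. The weights are usually restricted. Forecasters, for example, commonly shrink them toward equal weights (Diebold and Pauly, 1990; Stock and Watson, 2004). It is therefore useful to know under which restrictions the dependence of the candidates on the data changes the best attainable guarantee.

### 1.1 Motivation

For deterministic candidates, the optimal rates of model-selection (MS), convex and linear aggregation go back to Nemirovski (2000) and Tsybakov (2003). Bellec (2018) proved that the MS rate is unchanged for affine estimators with bounded operator norms. Peng (2026) proved the same for convex aggregation, and for linear aggregation under a stable-rank condition. That paper asks whether affine candidates change the convex rate, answers no, and names other weight constraints as a direction for future work.

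These results suggest that affine candidates never change the rate. We show that they can change it by a power of $n$, even for least squares candidates and a convex constraint.

### 1.2 Contributions

All results below concern the bounded Gaussian setting of Section 2 and hold up to an additive $1/n$.

1. **A separation.** For weights shrunk sufficiently toward equal weights, we find the minimax rates for both kinds of candidates. In the extreme case they are $1/n$ and $n^{-3/4}$. When $M=2^p$ with $p\le n$, the affine lower bound holds for all-subset least squares estimators, in expectation and in probability.
2. **The affine rate for every constraint in the simplex.** The minimax excess risk is given by the fixed point of a worst-case localized Gaussian width. It is attained by Mallows' $C_p$ for convex constraints and by Q-aggregation in general.
3. **The separation is the largest possible.** Over all closed subsets of the simplex, the affine rate is at most a constant times the $3/4$ power of the deterministic rate. A gap larger than order $\log n$ requires $\log M\gg\sqrt n$.

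### 1.3 Other related work

Earlier oracle inequalities for affine estimators include those of Leung and Barron (2006), Dalalyan and Salmon (2012) and Dai et al. (2014). Wang et al. (2014) treat $\ell_q$ constraints for fixed candidates. Localized Gaussian widths govern constrained least squares (Chatterjee, 2014; Bellec, 2019), but need not give the minimax rate for a given set (Chatterjee, 2014; Prasadan and Neykov, 2024). Rakhlin et al. (2017) exhibit a different gap, between well-specified and misspecified problems.

Several of our tools are borrowed. The basic inequality for Q-aggregation comes from Dai et al. (2012) and Bellec (2018), and offset suprema are used as in Liang et al. (2015). Our treatment of quadratic forms adapts the decoupling and self-bounding argument of Krahmer et al. (2014). Passing from a second moment bound to a Bayes risk is familiar from work on all-or-nothing transitions (Reeves et al., 2019; Niles-Weed and Zadik, 2020). The proof of Theorem 4 combines a random projection, in the spirit of the Dvoretzky–Milman theorem, with a disjointness argument in the spirit of Kadec and Pełczyński.

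### 1.4 Organization

Section 2 defines the two minimax rates. Section 3 gives the separation, and Section 4 treats general constraints. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Problem setup

### 2.1 Setup and notation

We observe $Y=f+\xi\in\mathbb R^n$, where $\xi\sim N(0,\sigma^2I_n)$ and $\sigma$ is known. Write $\|z\|_n^2=\|z\|^2/n$. The mean lies in $\mathcal F_n(F)=\{f:\|f\|_n\le F\}$. An estimator $\tilde f$ has loss $L_n(\tilde f,f)=\|\tilde f-f\|_n^2$ and risk $R_n(\tilde f,f)=\mathbb E_fL_n(\tilde f,f)$.

A collection $\mathcal M$ consists of estimators $\hat f_j=A_jY+b_j$, $1\le j\le M$, with deterministic $A_j$ and $b_j$. As in Peng (2026), let $\mathbb M_{M,A,B}$ be the family of collections with $\|A_j\|_{\rm op}\le A$ and $\|b_j\|_n\le B$ for all $j$. Let $\mathbb M_{{\rm det},B}$ be the subfamily in which every $A_j=0$. For $w\in\mathbb R^M$, put
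$$A_w=\sum_jw_jA_j,\qquad b_w=\sum_jw_jb_j,\qquad \hat f_w=A_wY+b_w .$$
Mallows' criterion is $C_p(w)=\|\hat f_w-Y\|^2+2\sigma^2\operatorname{tr}A_w$.

Let $\mathcal W_{\rm C}$ be the simplex in $\mathbb R^M$, with vertices $e_1,\dots,e_M$. A *weight constraint* is a nonempty closed set $\mathcal W\subseteq\mathcal W_{\rm C}$. Throughout, $n,M\ge2$ and
$$\Lambda=\min\{\log M,n\}.$$
The numbers $\sigma,F,B>0$ and $A\ge1$ are fixed. The positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on them unless stated otherwise. In particular, they never depend on $n$, $M$ or $\mathcal W$.

### 2.2 Definitions of minimax optimality

The minimax excess risk of a collection is
$$\mathcal E(\mathcal M,\mathcal W)=\inf_{\tilde f}\sup_{f\in\mathcal F_n(F)}\Big\{R_n(\tilde f,f)-\min_{w\in\mathcal W}R_n(\hat f_w,f)\Big\}.$$
As in Tsybakov (2003) and Peng (2026), the infimum is over all estimators. We compare
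$$\psi^{\rm aff}(\mathcal W)=\frac1n+\sup_{\mathcal M\in\mathbb M_{M,A,B}}\mathcal E(\mathcal M,\mathcal W),\qquad 
\psi^{\rm det}(\mathcal W)=\frac1n+\sup_{\mathcal M\in\mathbb M_{{\rm det},B}}\mathcal E(\mathcal M,\mathcal W).$$
The term $1/n$ discards differences below the parametric rate. The zero collection and the estimator $Y$ show that $1/n\le\psi^{\rm det}\le\psi^{\rm aff}\le\sigma^2+1/n$.

We answer three questions.

**Q1.** Is $\psi^{\rm aff}(\mathcal W)\asymp\psi^{\rm det}(\mathcal W)$ for every weight constraint?

**Q2.** What is $\psi^{\rm aff}(\mathcal W)$ in general, and which procedures attain it?

**Q3.** How far apart can the two rates be?

## 3 Aggregation near equal weights

Let $\bar w=(1/M,\dots,1/M)^\top$. For $0<t\le1$, define
$$\mathcal W_t=(1-t)\bar w+t\mathcal W_{\rm C}=\Big\{w\in\mathcal W_{\rm C}:\min_jw_j\ge\frac{1-t}M\Big\}.$$

### 3.1 Lower bounds

**Theorem 1 (Lower bound).** *Let $0<t\le\sqrt{\Lambda/n}$.*

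*(i) We have $\psi^{\rm aff}(\mathcal W_t)\ge ct\sqrt{\Lambda/n}$ and $\psi^{\rm det}(\mathcal W_t)\ge c\min\{t\sqrt{\Lambda/n},\,t^{4/3}\}$.*

*(ii) Suppose also that $M=2^p$ with $p\le n$, that $n\ge n_0$, and that $t\sqrt{\Lambda/n}\ge1/n$. There are disjoint, possibly empty, blocks of coordinates with projectors $P_1,\dots,P_p$ such that the collection $\mathcal M$ of least squares estimators $\sum_{l\in S}P_lY$, $S\subseteq\{1,\dots,p\}$, satisfies $\mathcal E(\mathcal M,\mathcal W_t)\ge ct\sqrt{\Lambda/n}$ and*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_n(F)}\mathbb P_f\Big[L_n(\tilde f,f)-\min_{w\in\mathcal W_t}L_n(\hat f_w,f)\ge ct\sqrt{\Lambda/n}\Big]\ge c .$$

### 3.2 Upper bounds

**Theorem 2 (Upper bound).** *Let $0<t\le1$.*

*(i) For $\mathcal M\in\mathbb M_{M,A,B}$ and $f\in\mathcal F_n(F)$, minimizing $C_p$ over $\mathcal W_t$ gives excess risk at most $C(1/n+t\sqrt{\Lambda/n})$.*

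*(ii) For $\mathcal M\in\mathbb M_{{\rm det},B}$, let $\tilde f=b_{\bar w}+t^{2/3}(Y-b_{\bar w})$. For every $f\in\mathbb R^n$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$L_n(\tilde f,f)-\min_{w\in\mathcal W_t}L_n(b_w,f)\le C\Big(t^{4/3}+\frac{1+x}n\Big).$$
*The excess risk of $\tilde f$ is at most $C(t^{4/3}+1/n)$.*

Thus, for $0<t\le\sqrt{\Lambda/n}$,
$$\psi^{\rm aff}(\mathcal W_t)\asymp\frac1n+t\sqrt{\frac\Lambda n},\qquad 
\psi^{\rm det}(\mathcal W_t)\asymp\frac1n+\min\Big\{t\sqrt{\frac\Lambda n},\ t^{4/3}\Big\}.\tag{3.1}$$
The answer to Q1 is no. If $\log M\asymp n$ and $t=n^{-3/4}$, the two rates are $n^{-3/4}$ and $n^{-1}$.

The mechanism is easiest to see in unnormalized loss. With deterministic candidates, a mean at distance $d\le\sqrt n$ from $b_{\bar w}$ lets the oracle improve on $b_{\bar w}$ by at most order $dt\sqrt n$. The statistician may be unable to find the direction of $f$, but can still gain order $d^4/n$ by moving slightly toward $Y$. The oracle's net advantage is therefore at most order $nt^{4/3}$. With affine candidates, the equal-weight average can itself be the Bayes shrinkage rule, and then no gain is left to offset the oracle's.

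## 4 General weight constraints

### 4.1 The minimax rate for affine estimators

For $T\subset\mathbb R^n$, let $\operatorname{gw}(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, where $g\sim N(0,I_n)$. Let $\mathbb B(r)$ be the centered Euclidean ball of radius $r$. Let $\mathbb X$ be the set of $n\times M$ matrices whose columns have norm at most $\sqrt n$. Define
$$\omega(r)=\sup_{X\in\mathbb X,\ v\in\mathcal W}\operatorname{gw}\big(X(\mathcal W-v)\cap\mathbb B(r)\big),\qquad 
\Omega(\mathcal W)=\min\{h\ge1:\omega(\sqrt h)\le h\}.$$

If $\mathcal W$ is convex, let $\hat w$ minimize $C_p$ over $\mathcal W$. Otherwise, use Q-aggregation as follows. Fix a finite $1/n$-net $\mathcal W_0\subseteq\mathcal W$ in the $\ell_1$ norm. For a probability vector $\nu$ on $\mathcal W_0$ with mean $w_\nu$, put
$$Q(\nu)=\tfrac12C_p(w_\nu)+\tfrac12\sum_{w\in\mathcal W_0}\nu(w)C_p(w),$$
and let $\hat w$ be the mean of a minimizer of $Q$.

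**Theorem 3 (Minimax rate).** *For every weight constraint, $\psi^{\rm aff}(\mathcal W)\asymp\Omega(\mathcal W)/n$. For all $\mathcal M\in\mathbb M_{M,A,B}$ and $f\in\mathcal F_n(F)$,*
$$\mathbb E_fL_n(\hat f_{\hat w},f)\le\min_{w\in\mathcal W}R_n(\hat f_w,f)+C\,\frac{\Omega(\mathcal W)}n.\tag{4.1}$$
*Inequality (4.1) also holds for independent centered errors with variance $\sigma^2$ and $\|\xi_i\|_{\psi_2}\le\kappa\sigma$, with $C$ depending in addition on $\kappa$.*

This answers Q2. For the set of vertices, $\Omega\asymp\Lambda$, which gives the MS rate. For the full simplex, Proposition 1 of Bellec (2019) bounds $\omega$ and recovers the convex rate. Under our boundedness assumptions, the risk bounds of Bellec (2018) and Peng (2026) for these two regimes are thus instances of (4.1).

### 4.2 The largest possible gap

**Theorem 4 (Upper bound on the gap).** *For every weight constraint,*
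$$\psi^{\rm aff}(\mathcal W)\le C\,\psi^{\rm det}(\mathcal W)^{3/4}\tag{4.2}$$
*and*
$$\psi^{\rm aff}(\mathcal W)\le C\Big\{\psi^{\rm det}(\mathcal W)\log n+\psi^{\rm det}(\mathcal W)^{3/4}\sqrt{\Lambda/n}\Big\}.\tag{4.3}$$

For any $\psi\in[1/n,(\Lambda/n)^2]$, taking $t=\psi^{3/4}$ in (3.1) gives
$$\psi^{\rm det}(\mathcal W_t)\asymp\psi,\qquad\psi^{\rm aff}(\mathcal W_t)\asymp\psi^{3/4}\sqrt{\Lambda/n}.$$
So the second term of (4.3) is attained whenever it exceeds $\psi^{\rm det}$. When $\log M\asymp n$, (4.2) is attained at every order of magnitude between $1/n$ and $1$. Taking $\psi=1/n$ when $\Lambda\ge\sqrt n$, and using $1/n\le\psi^{\rm det}\le\psi^{\rm aff}$, answers Q3.

**Corollary 1.** *For all $n,M\ge2$,*
$$c\Big(1+\frac{\sqrt\Lambda}{n^{1/4}}\Big)\le\sup_{\mathcal W}\frac{\psi^{\rm aff}(\mathcal W)}{\psi^{\rm det}(\mathcal W)}\le C\Big(\log n+\frac{\sqrt\Lambda}{n^{1/4}}\Big).$$

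## 5 Discussion

The two conclusions of Peng (2026) on convex aggregation extend differently. The optimality in risk of Mallows' $C_p$ holds for every closed convex subset of the simplex, up to $1/n$. The equality with the deterministic rate can fail by a factor of order $n^{1/4}$, and by no more. Our example needs very many candidates, as in all-subset averaging. Corollary 1 shows that every example with a polynomial gap does.

Three matters remain open. We do not know whether the ratio in Corollary 1 stays bounded when $\log M\le\sqrt n$. Theorems 3 and 4 concern the oracle risk, and we treat the oracle loss only in Theorems 1(ii) and 2(ii). Finally, constraints outside the simplex, including linear aggregation, are not covered.

# Appendix

After rescaling, we assume $\sigma=1$. The vectors $g,g'$ are independent standard Gaussians in $\mathbb R^n$. We write
$$\mathcal R=nR_n,\qquad \Omega=\Omega(\mathcal W),\qquad H=n\psi^{\rm det}(\mathcal W)\in[1,n+1],\qquad \beta=\min\{1/4,B,F/2\}.$$
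Theorem 3 is proved first, since the other proofs use it.

## A Preliminaries

The function $\omega$ is nondecreasing, and $\omega(r)\le r\sqrt n$. Since $s\mathbb X\subseteq\mathbb X$ for $0<s\le1$, the ratio $\omega(r)/r$ is nonincreasing. Hence $\omega$ is continuous, $1\le\Omega\le n$, and
$$\omega(r)\le\Omega+r\sqrt\Omega\ \text{ for all }r>0,\qquad \omega(\sqrt\Omega)=\Omega\ \text{ if }\Omega>1.\tag{A.1}$$
By the definition of $H$, every collection in $\mathbb M_{{\rm det},B}$ and every prior on $\mathcal F_n(F)$ satisfy
$$\inf_{\tilde f}\mathbb E\|\tilde f-f\|^2-\mathbb E\min_{w\in\mathcal W}\|b_w-f\|^2\le H-1.\tag{A.2}$$

**Lemma 1 (Gaussian prior).** *Let $\tau>0$, and let $P$ be an orthogonal projector with $4\tau^2\operatorname{rank}P\le F^2n$. Put $f=\tau Pg$ and $a=\tau^2/(1+\tau^2)$. Then $\mathbb P(f\notin\mathcal F_n(F))\le e^{-cn}$, and*
$$\max\{n\mathcal E(\mathcal M,\mathcal W),0\}\ge\mathbb E\Big[\mathcal R(aPY,f)-\min_{w\in\mathcal W}\mathcal R(\hat f_w,f)\Big]-Ce^{-cn},$$
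*where $c,C$ depend only on $F$ and $\tau$.*

*Proof.* The first claim follows from Gaussian concentration of $\|Pg\|$. For the second, projection onto $\mathcal F_n(F)$ lets us restrict attention to estimators with values in that set. Since $aPY$ is the posterior mean, the prior average of any estimator's excess $\mathcal R$-risk is at least the expectation displayed above. At $f\notin\mathcal F_n(F)$ the excess is at most $4\|f\|^2$. By Cauchy–Schwarz, such $f$ contribute at most $Ce^{-cn}$ to the average. ∎

**Lemma 2 (Finite prior).** *Let $d>0$, and let $N\ge e^{2d^2}$ be an integer. There are unit vectors $y_1,\dots,y_N\in\mathbb R^n$ such that, if $f=dy_J$ with $J$ uniform on $\{1,\dots,N\}$, then*
$$\inf_{\tilde f}\mathbb E\|\tilde f-f\|^2\ge d^2-2-4d^4/n.$$

*Proof.* Draw the $y_i$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For $i\ne l$,
$$\mathbb E e^{2d^2\langle y_i,y_l\rangle}=\cosh(2d^2/n)^n\le e^{2d^4/n}.$$
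The diagonal terms contribute $e^{2d^2}/N\le1$ to the average below, so some realization satisfies
$$N^{-2}\sum_{i,l}e^{2d^2\langle y_i,y_l\rangle}\le2e^{2d^4/n}.$$
The left side is the second moment, under $N(0,I_n)$, of the likelihood ratio of the law of $\sqrt2f+\xi$ to $N(0,I_n)$. By Jensen's inequality, the corresponding Kullback–Leibler divergence satisfies $\mathrm{KL}\le1+2d^4/n$.

Let $\operatorname{mmse}(\gamma)$ be the Bayes squared error for estimating $f$ from $\sqrt\gamma f+\xi$. It is nonincreasing and at most $d^2$. The formula of Guo et al. (2005) states that the mutual information $I(f;\sqrt2f+\xi)$ equals $\frac12\int_0^2\operatorname{mmse}(\gamma)\,d\gamma$. Therefore
$$\mathrm{KL}=d^2-I(f;\sqrt2f+\xi)=\tfrac12\int_0^2\{d^2-\operatorname{mmse}(\gamma)\}\,d\gamma\ge\tfrac12\{d^2-\operatorname{mmse}(1)\}.$$
Comparing the two bounds proves the lemma. ∎

## B Proof of Theorem 3

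### B.1 Preliminaries

Fix $v\in\mathcal W$ and put $U=\mathcal W-v$.

**Lemma 3 (Offset chaining).** *Let $N$ be a random seminorm on $\mathbb R^n$ such that $\mathbb P(N(z)>\|z\|\sqrt{\Omega+x})\le e^{-x}$ for all $z$ and $x\ge0$. Let $X$ be deterministic with $X/K\in\mathbb X$, where $K\ge1$. For every $\eta>0$,*
$$\mathbb E\sup_{u\in U}\{N(Xu)-\eta\|Xu\|^2\}\le C_\eta K\Omega,$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* Let $T=XU\cap\mathbb B(r)$. By (A.1), $\operatorname{gw}(T)\le K\omega(r/K)\le K\Omega+r\sqrt\Omega$. The majorizing measure theorem (Talagrand, 2014) gives sets $T_k\subseteq T$ with $|T_k|\le2^{2^k}$ and
$$\sup_{z\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(z,T_k)\le C\operatorname{gw}(T).$$
Let $\pi_kz$ be a nearest point to $z$ in $T_k$. Given $x\ge0$, let $k_0$ be the least integer with $2^{k_0}\ge\Omega+x$.

At level $k_0$, consider the vectors $\pi_{k_0}z$. At each level $k>k_0$, consider the vectors $\pi_kz-\pi_{k-1}z$. Level $k$ has at most $e^{2\cdot2^k}$ vectors. Each such vector $y$ satisfies $N(y)\le\sqrt5\,2^{k/2}\|y\|$, except with probability $e^{-4\cdot2^k}$. The total failure probability is at most $\sum_{k\ge k_0}e^{-2\cdot2^k}\le e^{-x}$. Outside this event, summing along the chain gives
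$$\sup_{z\in T}N(z)\le C\big(K\Omega+r\sqrt{\Omega+x}\big).$$

Apply this for each integer $l\ge0$, with $r=2^l$ and with $x+l+1$ in place of $x$. For $z\in XU$, choose the least $l\ge0$ with $\|z\|\le2^l$, so that $\|z\|^2\ge(4^l-1)/4$. With probability at least $1-e^{-x}$, for all $z\in XU$,
$$N(z)-\eta\|z\|^2\le CK\Omega+C2^l\sqrt{\Omega+x+l+1}-\eta(4^l-1)/4\le C_\eta(K\Omega+x).$$
Integrating the tail proves the lemma. ∎

Write $Z\preceq W$ if $\mathbb E\Phi(Z)\le\mathbb E\Phi(W)$ for every convex Lipschitz function $\Phi$. The next lemma collects standard comparison and decoupling arguments.

**Lemma 4 (Gaussian comparison).** *If the $\xi_i$ are independent and centered, with unit variance and $\|\xi_i\|_{\psi_2}\le\kappa$, then $\xi\preceq C_\kappa g$ and $\xi\xi^\top-I_n\preceq C_\kappa g'g^\top$.*

*Proof.* Suppose that $Z,W$ are symmetric scalars and $\mathbb P(|Z|>s)\le K\,\mathbb P(|W|>s)$ for all $s>0$, with $K\ge1$. Let $\delta$ be an independent Bernoulli$(1/K)$ variable. Then $Z\preceq K\delta Z\preceq KW$. The first relation is Jensen's inequality. The second holds because $|\delta Z|$ is stochastically smaller than $|W|$ and $\Phi(s)+\Phi(-s)$ is nondecreasing for $s\ge0$.

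A centered variable is $\preceq$ its difference with an independent copy. Comparing tails therefore gives $\xi_i\preceq Cg_i$ and $\xi_i^2-1\preceq Cg_i'g_i$. Replacing one coordinate at a time proves $\xi\preceq Cg$.

In the same way, the diagonal part of $\xi\xi^\top-I_n$ is $\preceq C\operatorname{diag}(g'g^\top)$. This is $\preceq Cg'g^\top$, because $\operatorname{diag}(g'g^\top)$ is the average of $(Eg')(Eg)^\top$ over diagonal sign matrices $E$.

The off-diagonal part is the average of $4(D\xi)((I_n-D)\xi)^\top$ over diagonal $0/1$ matrices $D$. For fixed $D$ the two factors are independent, so this matrix is $\preceq C(Dg')((I_n-D)g)^\top$. The latter is a conditional expectation of $Cg'g^\top$. The inequality $\Phi(S+S')\le\frac12\Phi(2S)+\frac12\Phi(2S')$ combines the two parts. ∎

### B.2 Proof of the main results in Theorem 3

**Step 1: Basic inequality.** Put $V_u=A_uY+b_u$ and $G(u)=2\langle\xi,V_u\rangle-2\operatorname{tr}A_u$. Both are linear in $u$, and
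$$\|\hat f_w-f\|^2-\|\hat f_v-f\|^2=C_p(w)-C_p(v)+G(w-v).$$
For convex $\mathcal W$, let $v$ minimize the risk over $\mathcal W$. First-order optimality of $\hat w$ gives $C_p(\hat w)\le C_p(v)-\|V_{\hat w-v}\|^2$.

For general $\mathcal W$, let $v$ minimize the risk over $\mathcal W_0$. This costs at most $C$ in $\mathcal R$-risk, because $\mathcal R(\hat f_w,f)=\|A_wf+b_w-f\|^2+\|A_w\|_{\rm F}^2$ is $Cn$-Lipschitz on the simplex for the $\ell_1$ norm. Since $Q(\nu)$ is $\frac12\|\hat f_{w_\nu}\|^2$ plus an affine function of $\nu$, a minimizer $\hat\nu$ satisfies
$$C_p(\hat w)+\tfrac12\sum_w\hat\nu(w)\|V_{w-\hat w}\|^2=Q(\hat\nu)\le C_p(v)-\tfrac12\|V_{\hat w-v}\|^2.$$
Equivalently, $C_p(\hat w)\le C_p(v)-\frac12\sum_w\hat\nu(w)\|V_{w-v}\|^2$. In both cases,
$$\|\hat f_{\hat w}-f\|^2-\|\hat f_v-f\|^2\le\sup_{u\in U}\{G(u)-\tfrac12\|V_u\|^2\}.$$
With $a_u=A_uf+b_u$, the expression in braces is $Z_1(u)+Z_2(u)$, where
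$$Z_1(u)=2\langle a_u,\xi\rangle-\langle a_u,A_u\xi\rangle-\tfrac12\|a_u\|^2,$$
$$Z_2(u)=\big\langle2A_u-\tfrac12A_u^\top A_u,\ \xi\xi^\top-I_n\big\rangle-\tfrac12\|A_u\|_{\rm F}^2.$$

**Step 2: A random seminorm.** Define
$$N(z)=|\langle z,g'\rangle|+\sup_{u\in U}|\langle z,A_ug'\rangle|.$$
For $z\ne0$, the matrix with columns $\sqrt nA_j^\top z/(A\|z\|)$ lies in $\mathbb X$ and maps $U$ into $\mathbb B(2\sqrt n)$. Since $0\in U$, (A.1) and $\Omega\le n$ give
$$\mathbb EN(z)\le\|z\|+2A\|z\|\,\omega(2\sqrt n)/\sqrt n\le C\sqrt\Omega\,\|z\|.$$
Also, $N(z)$ is $(1+2A)\|z\|$-Lipschitz in $g'$. By Gaussian concentration, $N/C$ satisfies the hypothesis of Lemma 3.

**Step 3: The linear part.** Apply Lemma 4, and then Lemma 3 to the matrix with columns $A_jf+b_j$, taking $K=1+AF+B$. This gives
$$\mathbb E\sup_UZ_1\le\mathbb E\sup_{u\in U}\{CN(a_u)-\tfrac12\|a_u\|^2\}\le C\Omega.$$

**Step 4: The quadratic part.** Let $\Xi=\mathbb E\sup_{u\in U}\{\|A_ug\|^2-2\|A_u\|_{\rm F}^2\}$, which is finite. Condition on $g$ and apply Lemma 3 to the matrix with columns $A_jg$, taking $K=1+A\|g\|/\sqrt n$. For any constants $C',\eta>0$,
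$$\mathbb E\sup_{u\in U}\{C'N(A_ug)-2\eta\|A_u\|_{\rm F}^2\}\le C\Omega+\eta\Xi,\tag{B.1}$$
where $C$ also depends on $C'$ and $\eta$. Next,
$$\|A_ug\|^2-2\|A_u\|_{\rm F}^2=\langle A_u^\top A_u,gg^\top-I_n\rangle-\|A_u\|_{\rm F}^2,$$
and both $|\langle A_u,g'g^\top\rangle|$ and $|\langle A_u^\top A_u,g'g^\top\rangle|$ are at most $N(A_ug)$.

Lemma 4 applied to $g$, followed by (B.1) with $\eta=1/2$, gives $\Xi\le C\Omega+\Xi/2$. Hence $\Xi\le C\Omega$. Lemma 4 applied to $\xi$, followed by (B.1) with $\eta=1/4$, then gives $\mathbb E\sup_UZ_2\le C\Omega$. This proves (4.1).

**Step 5: The lower bound.** We may assume $\Omega>1$. By (A.1), there are $X\in\mathbb X$ and $v\in\mathcal W$ such that $T=X(\mathcal W-v)\cap\mathbb B(\sqrt\Omega)$ has $\operatorname{gw}(T)\ge\Omega/2$. Put
$$\tau=F/2,\qquad a=\frac{\tau^2}{1+\tau^2},\qquad s=\tfrac12\min\{B,(1-a)\tau\}.$$
The candidates $\hat f_j=aY+sX(e_j-v)$ form a collection in $\mathbb M_{M,A,B}$. For $z=X(w-v)$,
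$$\mathcal R(aY,f)-\mathcal R(\hat f_w,f)=2s(1-a)\langle f,z\rangle-s^2\|z\|^2.$$
Under $f=\tau g$, the supremum over $z\in T$ has mean at least $s(1-a)\tau\Omega-s^2\Omega\ge s^2\Omega$. Lemma 1 with $P=I_n$ gives $n\psi^{\rm aff}\ge s^2\Omega-C$. Together with $n\psi^{\rm aff}\ge1$, this yields $n\psi^{\rm aff}\ge c\Omega$. ∎

## C Proofs of Theorems 1 and 2

In this section, $\mathcal W=\mathcal W_t$.

**Step 1: The affine rate.** For $X\in\mathbb X$ and $v\in\mathcal W_t$,
$$\operatorname{gw}(X(\mathcal W_t-v))=t\,\mathbb E\max_j\langle g,Xe_j\rangle\le t\sqrt{2n\Lambda}.$$
Thus $\Omega\le1+t\sqrt{2n\Lambda}$, and Theorem 3 gives Theorem 2(i).

Conversely, let $p=\min\{n,\lfloor\log_2M\rfloor\}\ge\Lambda/2$. Let the columns of $X$ run through $\{\pm\sqrt{n/p}\}^p\times\{0\}^{n-p}$, with repetitions if needed. The width above equals $t\sqrt{2np/\pi}$, and the set lies in $\mathbb B(2t\sqrt n)$. By (A.1),
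$$\Omega+2t\sqrt{n\Omega}\ge ct\sqrt{n\Lambda}.$$
Hence $\Omega\ge c\min\{t\sqrt{n\Lambda},\Lambda\}$. For $t\le\sqrt{\Lambda/n}$ the minimum is the first term, so Theorem 3 gives the affine bound in Theorem 1(i).

**Step 2: The deterministic upper bound.** Put $\alpha=t^{2/3}$ and $D=\|b_{\bar w}-f\|$. Write $\langle b_{\bar w}-f,\xi\rangle=DZ$ with $Z\sim N(0,1)$. Using $2DZ\le D^2+Z^2$,
$$\|\tilde f-f\|^2=(1-\alpha)^2D^2+2\alpha(1-\alpha)DZ+\alpha^2\|\xi\|^2\le(1-\alpha)D^2+Z^2+\alpha^2\|\xi\|^2.$$
For $w\in\mathcal W_t$, we have $\|b_w-b_{\bar w}\|\le2Bt\sqrt n$ and
$$(1-\alpha)D^2\le\|b_w-f\|^2+\|b_w-b_{\bar w}\|^2/\alpha.$$
Therefore
$$\|\tilde f-f\|^2-\min_{w\in\mathcal W_t}\|b_w-f\|^2\le t^{4/3}(4B^2n+\|\xi\|^2)+Z^2.$$
Chi-square tail bounds, and taking expectations, prove Theorem 2(ii).

**Step 3: The deterministic lower bound.** Put
$$d=\beta\min\{\sqrt\Lambda,\ t^{1/3}\sqrt n\},\qquad\epsilon=\beta t\sqrt n.$$
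For $t\le\sqrt{\Lambda/n}$, we have $\epsilon\le d$ and $M\ge e^{2d^2}$. Take $y_1,\dots,y_M$ from Lemma 2, and set $b_j=\beta\sqrt n\,y_j$. Use the prior $f=(1-t)b_{\bar w}+dy_J$. It is supported on $\mathcal F_n(F)$ because $\|f\|\le2\beta\sqrt n$.

The weights $(1-t)\bar w+te_J$ have squared error $(d-\epsilon)^2\le d^2-d\epsilon$. Also, $4d^4/n\le4\beta^2d\epsilon\le d\epsilon/4$. Translating a prior does not change its Bayes risk, so Lemma 2 and (A.2) give $H-1\ge\frac34d\epsilon-2$. Since $H\ge1$,
$$3H\ge d\epsilon=\beta^2\min\{t\sqrt{n\Lambda},\ nt^{4/3}\}.$$
This completes Theorem 1(i).

**Step 4: Least squares candidates.** Let $M=2^p$, so that $\Lambda=p\log2$. Put
$$n'=\lfloor\min\{1,F^2/4\}\,n\rfloor,\qquad q=\min\{p,n'\},\qquad m=\lfloor n'/q\rfloor.$$
Take $q$ disjoint blocks of size $m$, and leave any remaining blocks empty. For $n\ge n_0$, we have $q\sqrt m\asymp\sqrt{n\Lambda}$. Also $m\le n/p$, so $t\sqrt m\le1$.

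Let $P=\sum_lP_l$, so that $A_{\bar w}=P/2$. For $0\le s\le t$, the weights $(1-s)\bar w+se_j$ belong to $\mathcal W_t$. They produce all the matrices
$$A_w=\tfrac12\sum_{l\le q}(1+s\varepsilon_l)P_l,\qquad\varepsilon\in\{\pm1\}^q.$$
Use the prior $f=Pg$. A direct calculation gives
$$\mathcal R(PY/2,f)-\mathcal R(\hat f_w,f)=\sum_{l\le q}\Big\{\frac{s\varepsilon_l}2(\|P_lf\|^2-m)-\frac{s^2}4(\|P_lf\|^2+m)\Big\}.$$
Since $\mathbb E|\chi_m^2-m|\ge c\sqrt m$, the maximum over $\varepsilon$ has mean at least $csq\sqrt m-s^2qm/2$. With $s$ a small constant multiple of $t$, this is at least $ct\sqrt{n\Lambda}$. Because $t\sqrt{n\Lambda}\ge1$ and $n\ge n_0$, Lemma 1 with $\tau=1$ proves the risk bound in Theorem 1(ii).

**Step 5: The bound in probability.** Under the same prior, $\zeta=f-PY/2\sim N(0,P/2)$ is independent of $Y$. Put $\Sigma=\sum_{l\le q}|\langle P_lY,\zeta\rangle|$. Optimizing the signs gives
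$$\min_{w\in\mathcal W_t}\|\hat f_w-f\|^2\le\|\zeta\|^2-s\Sigma+s^2\|PY\|^2/4.$$
We have $\mathbb E\Sigma\ge cq\sqrt m$, $\mathbb E\Sigma^2\le q^2m$ and $\mathbb E\|PY\|^2=2qm$. By the Paley–Zygmund and Markov inequalities, for suitable constants the event
$$E=\{\Sigma\ge cq\sqrt m,\ \|PY\|^2\le Cqm\}$$
has probability at least $c$. With $s$ a small constant multiple of $t$, the oracle squared error on $E$ is at most $\|\zeta\|^2-ct\sqrt{n\Lambda}$.

Write any estimator as $\tilde f=PY/2+h(Y)$. Then $\|\tilde f-f\|^2\ge\|\zeta\|^2$ whenever $\langle h(Y),\zeta\rangle\le0$. Both $E$ and the law of $(Y,\zeta)$ are invariant under $\zeta\mapsto-\zeta$. Hence $E\cap\{\langle h(Y),\zeta\rangle\le0\}$ has probability at least $\mathbb P(E)/2$. Discarding the event $f\notin\mathcal F_n(F)$, of probability at most $e^{-cn}$, completes the proof. ∎

## D Proof of Theorem 4

We prove that
$$\Omega\le C\Big\{H\log\Big(e+\frac\Lambda H\Big)+\sqrt{H\log n}+H^{3/4}n^{-1/4}\sqrt\Lambda\Big\}.\tag{D.1}$$
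Since $\Lambda\le n$ and $1\le H\le2n$, each term is at most $CH^{3/4}n^{1/4}$. The first two are also at most $CH\log n$. Thus (D.1) and Theorem 3 imply (4.2) and (4.3).

Set
$$C_0=1026,\qquad r_0=4\sqrt H/\beta,\qquad k=\lceil128C_0H\rceil,\qquad\lambda_0^2=4k+64\log n.$$
Because $\Omega\le n$, we may assume that $H/n$ is below any fixed constant. In particular, we assume $k\le n$, $256H\le n$ and $(Hn)^{1/4}\le\beta\sqrt n$.

### D.1 Preliminaries

The next two lemmas turn the value of $H$ into geometric information about $\mathcal W$.

**Lemma 5 (Local packing).** *Let $X\in\mathbb X$, $v\in\mathcal W$ and $r\ge r_0$. Every $r$-separated subset of $X(\mathcal W-v)\cap\mathbb B(8r)$ has at most $e^{C_0H}$ points.*

*Proof.* Let the points be $X(w_i-v)$, and put $s=4\sqrt H/r\le\beta$. Use the columns of $sX$ as deterministic candidates, with the uniform prior on the means $sXw_i\in\mathcal F_n(F)$. The oracle risk is zero. The means are $4\sqrt H$-separated and lie within $32\sqrt H$ of $sXv$, so the mutual information between the mean and $Y$ is at most $512H$.

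If there were more than $e^{C_0H}$ points, Fano's inequality would force every test to err with probability at least $1/2$. The Bayes squared error would then be at least $2H$, contradicting (A.2). ∎

For $S\subseteq\{1,\dots,M\}$, write $w(S)=\sum_{j\in S}w_j$ and $\mu(S)=\sqrt n\max_{w\in\mathcal W}w(S)$.

**Lemma 6 (Mass of a sparse random set).** *Let $\lambda\ge\lambda_0$, and let $S$ be a random set with $\mathbb P(j\in S)\le e^{-\lambda^2/8}$ for every $j$. Then*
$$\mathbb E\mu(S)\le C\big(H/\lambda+H^{3/4}n^{-1/4}\big).$$

*Proof.* Put
$$d=\min\{\lambda/8,(Hn)^{1/4}\},\qquad\epsilon_*=\frac{8H}{\beta d},\qquad N=\lceil e^{2d^2}\rceil\le2e^{\lambda^2/32}.$$
Then $16H\le d^2\le\beta^2n$, $d^4/n\le H$ and $\epsilon_*\ge n^{-1/4}$. Since $\mu(S)\le\sqrt n$, it suffices to show that $\mathbb P(\mu(S)>\epsilon_*)\le1/n$.

Suppose otherwise. At most $n$ dyadic intervals cover $(\epsilon_*,\sqrt n]$. So for some $\epsilon\ge\epsilon_*$, the event $\{\epsilon<\mu(S)\le2\epsilon\}$ has probability at least $n^{-2}$. Draw $S_1,\dots,S_N$ independently from the law of $S$ conditioned on this event. Then $\mathbb P(j\in S_i)\le n^2e^{-\lambda^2/8}$. Let $w^{(i)}\in\mathcal W$, chosen as a function of $S_i$, attain the maximum defining $\mu(S_i)$.

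Take $y_1,\dots,y_N$ from Lemma 2, and put $s=\beta\epsilon_*/\epsilon\le\beta$. Define $b_j=s\sqrt n\,y_i$ if $S_i$ is the only one of the $N$ sets containing $j$. Set $b_j=0$ if $j$ lies in none or in several of them. Then
$$b_{w^{(i)}}=\alpha_iy_i+\delta_i,\qquad\alpha_i=s\mu(S_i)\in\Big[\frac{8H}d,\frac{16H}d\Big],\qquad\|\delta_i\|\le\sqrt n\,w^{(i)}\Big(\bigcup_{l\ne i}S_l\Big).$$
Since $w^{(i)}$ is independent of the other sets,
$$\mathbb E\|\delta_i\|\le Nn^{5/2}e^{-\lambda^2/8}\le2n^{5/2}e^{-3\lambda^2/32}\le1/n.$$

Fix a realization with $N^{-1}\sum_i\|\delta_i\|\le1/n$. As $\alpha_i\le d\le\sqrt n$ and $\|\delta_i\|\le\sqrt n$,
$$\|b_{w^{(i)}}-dy_i\|^2\le(d-\alpha_i)^2+3\sqrt n\|\delta_i\|\le d^2-8H+3\sqrt n\|\delta_i\|.$$
Under the prior $f=dy_J$, which is supported on $\mathcal F_n(F)$, the mean oracle squared error is therefore at most $d^2-8H+1$. By Lemma 2, the Bayes squared error is at least $d^2-2-4H$. The difference is at least $4H-3>H-1$, contradicting (A.2). ∎

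### D.2 Proof of the main results in Theorem 4

**Step 1: Reduction to radius $r_0$.** Let $r\ge r_0$. By Lemma 5, $X(\mathcal W-v)\cap\mathbb B(2r)$ is covered by at most $e^{C_0H}$ sets of the form
$$X(v_i-v)+\big(X(\mathcal W-v_i)\cap\mathbb B(r)\big),\qquad v_i\in\mathcal W,\quad\|X(v_i-v)\|\le2r.$$
The supremum of $\langle g,\cdot\rangle$ over each set has mean at most $\omega(r)$ and is $3r$-Lipschitz in $g$. Gaussian concentration gives $\omega(2r)\le\omega(r)+Cr\sqrt H$. Iterating, $\omega(r)\le\omega(r_0)+Cr\sqrt H$ for all $r>0$. Taking $r=\sqrt\Omega$ and using (A.1),
$$\Omega\le C\{H+\omega(r_0)\}.\tag{D.2}$$
Now fix $X\in\mathbb X$ and $v\in\mathcal W$. Put $U_0=\{u\in\mathcal W-v:\|Xu\|\le r_0\}$ and $\omega_0=\operatorname{gw}(XU_0)$. It remains to bound $\omega_0$.

**Step 2: Random projection and truncation.** Let $\Gamma$ be a $k\times n$ standard Gaussian matrix, and put $\rho_j=\|\Gamma Xe_j\|/\sqrt n$. Let $Z$ be the matrix with columns $\min\{1,\lambda_0/\rho_j\}\,\Gamma Xe_j$. After padding with zero rows, $Z/\lambda_0\in\mathbb X$. With $S_\lambda=\{j:\rho_j>\lambda\}$, the truncation error satisfies
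$$\Delta:=\sup_{u\in U_0}\|(\Gamma X-Z)u\|\le2\sqrt n\max_{w\in\mathcal W}\sum_jw_j(\rho_j-\lambda_0)_+\le2\int_{\lambda_0}^\infty\mu(S_\lambda)\,d\lambda.$$
For $\lambda\ge\lambda_0\ge2\sqrt k$, Gaussian concentration gives $\mathbb P(j\in S_\lambda)\le e^{-\lambda^2/8}$. So Lemma 6 applies to $S_\lambda$. We use it for $\lambda\le\lambda_1:=\lambda_0+\sqrt{2\Lambda}$.

For larger $\lambda$, note that $\max_j\rho_j$ is $1$-Lipschitz in $\Gamma$. Its mean is at most $\sqrt k+\sqrt{2\log M}$, and also at most $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt k+\sqrt n$. Hence, for $y\ge0$,
$$\mathbb E\mu(S_{\lambda_1+y})\le\sqrt n\,\mathbb P\big(\max_j\rho_j>\lambda_1+y\big)\le\sqrt n\,e^{-\lambda_0^2/8}e^{-y^2/2}\le e^{-y^2/2}.$$
Integrating over both ranges,
$$\mathbb E\Delta\le C\big\{H\log(e+\Lambda/H)+H^{3/4}n^{-1/4}\sqrt\Lambda\big\}.\tag{D.3}$$

**Step 3: The radius after projection.** For $z,z'\in\mathbb B(r_0)$ and unit vectors $\theta,\theta'\in\mathbb R^k$,
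$$\|\theta z^\top-\theta'z'^\top\|_{\rm F}^2=\|z-z'\|^2+\langle z,z'\rangle\|\theta-\theta'\|^2\le\|z-z'\|^2+r_0^2\|\theta-\theta'\|^2.$$
The Sudakov–Fernique inequality then gives the Chevet–Gordon bound $\mathbb E\sup_{u\in U_0}\|\Gamma Xu\|\le\omega_0+r_0\sqrt k$. Consequently, $R=\sup_{u\in U_0}\|Zu\|$ satisfies
$$\mathbb ER\le\omega_0+r_0\sqrt k+\mathbb E\Delta.\tag{D.4}$$

**Step 4: Completion of the bound.** Condition on $\Gamma$, and apply Lemma 5 to $Z/\lambda_0$ with $r=\max\{r_0,R/(8\lambda_0)\}$. It shows that $ZU_0$ has a $\lambda_0r$-net of at most $e^{C_0H}$ points, each of norm at most $R$.

Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$ and independent of $\Gamma$. Each $\langle\theta,z\rangle$ is sub-Gaussian with variance proxy $\|z\|^2/k$. By the choice of $k$,
$$\mathbb E_\theta\sup_{u\in U_0}\langle\theta,Zu\rangle\le R\sqrt{2C_0H/k}+\lambda_0r\le R/4+\lambda_0r_0.$$
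Since $\Gamma^\top\theta\sim N(0,I_n)$, this and (D.4) give
$$\omega_0=\mathbb E\sup_{u\in U_0}\langle\theta,\Gamma Xu\rangle\le\mathbb E\Delta+\tfrac14\big(\omega_0+r_0\sqrt k+\mathbb E\Delta\big)+\lambda_0r_0.$$
Rearranging yields $\omega_0\le C(H+\sqrt{H\log n}+\mathbb E\Delta)$. Insert (D.3), take the supremum over $X$ and $v$, and apply (D.2). This proves (D.1). ∎
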